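# Limits of Scale-Free Gradient Filters in Byzantine Fault-Tolerant Parallelized SGD for Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Vaidya showed that parallelized stochastic gradient descent (SGD) with their *comparative gradient clipping* (CGC) filter approximately solves linear regression with bounded noise, despite $f$ Byzantine workers out of $n$, if the condition number $\kappa$ is below $(n-f)/(2f)$. CGC needs no tuned threshold. It is *scale-free*: rescaling all its inputs rescales its output.

We show that a restriction $\kappa=O(n/f)$ is inherent to deterministic, memoryless, scale-free filters satisfying mild regularity conditions, even with unlimited iterations. For all $1\le f<n/2$ and $\kappa\ge Cn/f$, there is a dimension in which every such filter has worst-case limiting error at least $e^{c(\kappa+f)}$ times the fault-free optimum. The worst case is over the data, the constraint set, the initial estimate, and faulty workers that see the honest gradients. In contrast, CGC is within a factor $3$ of the optimum when $\kappa\le n/(4f)$, and a memoryless filter with suitably tuned thresholds is within a factor $5\sqrt\kappa$ for every $\kappa$.

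## 1 Introduction

We study the master-workers model of Gupta and Vaidya [11]. A master and $n$ workers seek a parameter $w^*\in\mathbb R^d$ that lies in a given compact convex set $\mathcal W$. The workers share $m$ data points $(X_i,Y_i)$, where each $X_i$ is a row vector and

$$Y_i=X_iw^*+\xi_i,\qquad |\xi_i|\le\xi,\qquad \|X_i\|^2\le\mu,\qquad \frac1m\sum_{i=1}^mX_i^TX_i\succeq\lambda I. \tag{1}$$

Here $\xi,\mu,\lambda>0$, and we call $\kappa=\mu/\lambda$ the condition number. The cost $Q_i(w)=\frac12(X_iw-Y_i)^2$ has gradient

$$\nabla Q_i(w)=\big(X_i(w-w^*)-\xi_i\big)X_i^T. \tag{2}$$

Without faults, the optimal worst-case error is $\xi/\sqrt\lambda$, and least squares attains it. No method does better, because the data with rows $\{\pm\sqrt\lambda\}^d$ and zero responses fit both $w^*=\pm(\xi/\sqrt\lambda,0,\dots,0)^T$. (Note that (1) forces $d\le\kappa$.)

### 1.1 Problem of Byzantine Failures

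An unknown, fixed set of at most $f$ workers is faulty, where $1\le f<n/2$. These workers know the instance, see the current honest reports, and may send anything. The master combines the $n$ reports of each iteration using a *gradient filter*.

The CGC filter clips all reports to the $(f+1)$-th largest reported norm. Its guarantee in [11] requires $\kappa<(n-f)/(2f)$. An advantage stressed there is that the clipping is comparative, so no threshold has to be chosen. We ask whether a better threshold-free filter could remove the restriction on $\kappa$.

The guarantee concerns the limit of infinitely many iterations with $n$ and $f$ fixed, which makes lower bounds delicate. All honest workers pick the same data point infinitely often, and a filter may wait for such events.

### 1.2 Summary of Contribution

We consider the scale-free filters of Definition 1. Errors below are worst-case limiting errors, in units of $\xi/\sqrt\lambda$, and $c,C$ are absolute constants.

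| Filter | Range | Error |
|---|---|---|
| CGC | $\kappa\le n/(4f)$ | at most $3$ |
| Every scale-free filter, in a suitable dimension | $\kappa\ge Cn/f$ | at least $e^{c(\kappa+f)}$ |
| A filter with thresholds set from $\mu,\xi,\operatorname{diam}\mathcal W$ | all $\kappa$ | at most $5\sqrt\kappa$ |

The second row is the main result, and it holds already for one faulty worker. It shows that the range of $\kappa$ in [11] is, up to a constant factor, the largest on which a scale-free filter can guarantee an error polynomial in $\kappa$. The third row shows that scale-freeness is the cause.

We also determine the optimal error of scale-free filters in one dimension, up to a factor $e^{O(f)}$. For fixed $n$ and $f$ it is only polynomial in $\kappa$, so the exponential bound needs high dimension.

Our lower bounds take $\mathcal W$ to be a line segment. In one dimension the segment is fixed in advance. In higher dimension its direction is chosen after the filter, so the bound concerns filters that, like CGC, are not tailored to that direction. The constants are very large and have not been optimized.

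### 1.3 Related Work

CGC originates in [10]. The closest lower bound is due to Karimireddy, He and Jaggi [12]. They show that permutation-invariant algorithms have an excess loss proportional to $f/n$ times the gradient variance. Their bound applies after $t$ iterations when $f\ge4(1+\log t)$. It therefore covers neither $f=1$ nor the limit $t\to\infty$.

Allouah et al. [3] prove a breakdown point that depends on data heterogeneity, for workers holding different fixed costs. That obstruction is absent when all workers sample the same data. The lower bounds of Ruan, Wang and Liu [14] exhibit a bad rule within a class of robust rules, whereas ours hold for every rule in the class.

Positivity of an expected inner product is the standard resilience criterion [4]. Xie, Koyejo and Gupta [15] reverse this inner product for Krum and the median. We reverse it for every scale-free filter, exponentially far from $w^*$. Boudou et al. [7] study a different obstruction, the loss of monotonicity under non-affine aggregation.

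Allouah et al. [2] show that clipping at a fixed threshold destroys a standard robustness property that adaptive clipping preserves. Our results give a separation in the opposite direction. Methods that track workers over time [1, 12] are outside our scope.

The proofs borrow two familiar devices: averaging over a symmetry group, and chains of indistinguishable inputs. The two-point argument in the proof of Theorem 2 is of the kind used in [12]. To our knowledge, the multi-scale data and the rotation attack of Section 3.4 are new.

## 2 Parallelized SGD With a Scale-Free Gradient Filter

A filter is a deterministic map $F:(\mathbb R^d)^n\to\mathbb R^d$. Starting from $w^0\in\mathcal W$, iteration $t$ has two steps.

**S1:** Each honest worker $j$ independently picks a uniform index $i$ and reports $g_j^t=\nabla Q_i(w^t)$. The faulty workers then choose their reports.

**S2:** With $[\cdot]_{\mathcal W}$ denoting Euclidean projection, the master sets

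$$w^{t+1}=\big[w^t-\eta_tF(g_1^t,\dots,g_n^t)\big]_{\mathcal W}. \tag{3}$$

The step sizes form a fixed positive sequence with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Let $\mathbb B$ denote the closed unit ball of $\mathbb R^d$.

**Definition 1.** A filter is *scale-free* if

$$F(\alpha g_1,\dots,\alpha g_n)=\alpha F(g_1,\dots,g_n)\qquad\text{for all }\alpha>0,$$

and it meets three regularity conditions: it is bounded on $\mathbb B^n$, it is continuous or semialgebraic, and it is not zero almost everywhere.

A scale-free filter need not treat the workers or the coordinates symmetrically, and it may depend on $n,f,\mu,\lambda,\xi$. With the usual tie-breaking rules, the class contains CGC, comparative gradient elimination [9], Krum [4], the geometric median [8], and the coordinate-wise median and trimmed mean [16]. It also contains these rules preceded by adaptive clipping [2].

When the $(f+1)$-th largest norm is zero, we let CGC output zero and continue.

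## 3 Limits on Fault-Tolerance

We use the following terms.

- Write $h=n-f$.
- A filter has *accuracy $R$* if $\limsup_t\|w^t-w^*\|\le R$ almost surely, for all data satisfying (1), all $\mathcal W$ and $w^0$, all step sizes, and all faulty behaviors.
- A filter is *trapped at distance $R$* if there are a unit vector $u$, data satisfying (1) with $w^*=-Ru$, and a faulty behavior with the following property. For $\mathcal W=\{su:|s|\le R\}$ and $w^0=Ru$, the probability
$$\mathsf{Prob}\big(\|w^t-w^*\|\ge R\text{ for all }t\big)$$
is positive for every step-size sequence, and tends to $1$ as $\sum\eta_t^2\to0$.

A filter trapped at distance $R$ cannot have accuracy below $R$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. If $1\le f<n/2$ and $\kappa\ge Cn/f$, then there are a dimension $d$ and a distance*

$$R\ge e^{c(\kappa+f)}\,\frac{\xi}{\sqrt\lambda}$$

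*such that every scale-free filter in dimension $d$ is trapped at distance $R$.*

Theorem 1 combines two explicit bounds.

**Theorem 2.** *If $d=1$ and $\kappa\ge10^4n/f$, then every scale-free filter is trapped at distance*

$$R=\frac{\xi}{16\sqrt\mu}\left(\frac{\kappa f}{2000\,n}\right)^{(f+1)/2}.$$

**Theorem 3.** *If $d\ge2500f$ and $\kappa\ge e^{60}(n/f+d)$, then every scale-free filter is trapped at distance*

$$R=\frac{\xi}{4\sqrt\mu}\,e^{d/100}.$$

The next theorem gives the complementary upper bounds. Part (a) sharpens the calculation of [11].

**Theorem 4.**

*(a) If $\kappa<h/f$, then CGC has accuracy $(h\sqrt\lambda+f\sqrt\mu)\,\xi/(h\lambda-f\mu)$. This is at most $3\xi/\sqrt\lambda$ when $\kappa\le n/(4f)$.*

*(b) If $d=1$, then some scale-free filter has accuracy*

$$\max\left\{\frac{3\xi}{\sqrt\lambda},\ \frac{2\xi}{\sqrt\mu}\left(\frac{32\kappa f}{n}\right)^{(f+1)/2}\right\}.$$

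*(c) For all $d$, $\kappa$ and $\Gamma>0$, some continuous filter depending on $\mu,\xi,\Gamma$ has accuracy $5\sqrt\mu\,\xi/\lambda$ over all sets $\mathcal W$ of diameter at most $\Gamma$.*

The filter in part (c) may be very slow. Its role is to show that Theorem 1 is false without scale-freeness.

### 3.1 Proof of Theorem 1

Let $C\ge2e^{60}$ and $d_0=\lfloor\kappa/(2e^{60})\rfloor$. If $d_0\ge2500f$, then Theorem 3 applies with $d=d_0$, and $d_0$ is at least a constant multiple of $\kappa+f$. Otherwise $\kappa<5000e^{60}f$, and Theorem 2 gives $R\ge e^f\xi/(16\sqrt\mu)$.

In both cases $R\ge e^{2c(\kappa+f)}\xi/(16\sqrt{\kappa\lambda})$ for an absolute constant $c>0$. Enlarge $C$ so that $e^{c\kappa}\ge16\sqrt\kappa$ for all $\kappa\ge C$. ∎

### 3.2 Some Useful Properties

Fix a scale-free filter $F$. We introduce the following notation.

- For a permutation $\sigma$ and an orthogonal matrix $O$, let $F_{\sigma,O}(x)=O^TF(Ox_{\sigma(1)},\dots,Ox_{\sigma(n)})$. In expectations, $\sigma$ is uniform and $O$ is Haar distributed.
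- Let $\rho_1,\rho_2,\dots$ be independent multipliers. Each equals $0$ with probability $1/2$ and is otherwise uniform on $[1/2,1]$. For a tuple $x$, write $\rho x=(\rho_ix_i)_i$.
- For $x\in(\mathbb R^d)^n$, $G\in\mathbb B^h$ and $u\in\mathbb R^d$, define
$$\bar F(x)=\mathbb E\,F_{\sigma,O}(\rho x),\qquad \phi(u,G)=\mathbb E\inf_{Z\in\mathbb B^f}\langle u,F_{\sigma,O}(\rho G,Z)\rangle .$$

Thus $\phi(u,G)$ measures the filter's progress against the best attack, when $w-w^*$ points along $u$. The function $\bar F$ is symmetric, positively homogeneous, and commutes with orthogonal maps. The function $\phi$ is symmetric in the entries of $G$, and $\phi(Ou,OG)=\phi(u,G)$. Restricting the infimum gives

$$\phi(u,G)\le\langle u,\bar F(G,Z)\rangle\quad(Z\in\mathbb B^f),\qquad \phi(u,\alpha G)\le\alpha\,\phi(u,G)\quad(0<\alpha\le1). \tag{4}$$

If $G$ and $G'$ differ in at most $f$ positions, both can be completed to the same $n$-tuple, up to order. Then (4) yields

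$$\phi(u,G)+\phi(-u,G')\le0. \tag{5}$$

The first lemma reduces trapping to an inequality for $\phi$.

**Lemma 1.** *Let $\kappa\ge256d$, $p=128/\kappa$ and $0<\varepsilon\le1$. Let $u$ be a unit vector, and let $\nu$ be a finitely supported distribution on $\mathbb B$ such that:*

1. *every $g$ in its support satisfies $\|g\|^2\le\langle u,g\rangle$ or $\|g\|\le\varepsilon$;*
2. *with probability at least $p$, both $\|g\|^2\le\langle u,g\rangle$ and $\langle u,g\rangle\ge1/8$;*
3. *$\mathbb E_{G\sim\nu^h}\,\phi(u,G)<0$.*

*Then $F$ is trapped at distance $R=\xi/(4\sqrt{\mu\varepsilon})$.*

*Proof.* The expectation in condition 3 is negative for some fixed $(\sigma,O)$. Replace $(u,\nu)$ by $(Ou,O\nu)$, and let $\{j:\sigma(j)>h\}$ be the faulty set. Let $\Phi(G)$ be the infimum of $\langle u,F\rangle$ over faulty reports in $\mathbb B$, given honest reports $G$. Then $\mathbb E\,\Phi(\rho G)<0$.

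*The data.* Put $r=2R$ and $w^*=-Ru$. To each vector $g$ satisfying one of the alternatives in condition 1, associate a data point as follows.

- If $0<\|g\|^2\le\langle u,g\rangle$, take $X^T=g\sqrt{\mu/\langle u,g\rangle}$ and zero noise.
- For any other $g\ne0$, take $X^T=g\sqrt{\mu/\|g\|}$ and noise $rXu-r\sqrt{\mu\|g\|}$. Its magnitude is at most $2r\sqrt{\mu\varepsilon}=\xi$.
- For $g=0$, take $X=0$ and zero noise.

In all cases $\|X\|^2\le\mu$. By (2), the gradient at $w^*+su$ equals $\mu r\alpha g$ for some $\alpha$ with $|\alpha-1|\le|s-r|/r$.

Let $N$ be large. For each $g$ in the support of $\nu$ and each $k=1,\dots,N$, include $d\lceil N\nu(g)\rceil$ copies of the point associated with $(\frac12+\frac k{2N})g$. Then double the size of the data set by adding noiseless filler points, divided equally among the $d$ rows of $\sqrt\mu\,(I-uu^T)$. Filler points have zero gradient on $\mathcal W$.

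By condition 2, for large $N$ at least a fraction $p/4$ of the points satisfy $(Xu)^2\ge\mu/16$. For such a point and a vector $v=au+v'$ with $v'\perp u$,

$$(Xv)^2\ge\tfrac12a^2(Xu)^2-(Xv')^2\ge\mu\big(a^2/32-\|v'\|^2\big).$$

Adding the fillers and using $p\le1/(2d)$, we get

$$\frac1m\sum_i(X_iv)^2\ge\frac{\mu p}4\Big(\frac{a^2}{32}-\|v'\|^2\Big)+\frac{\mu\|v'\|^2}{2d}\ge\frac{\mu p}{128}\|v\|^2=\lambda\|v\|^2 .$$

So (1) holds.

*The drift.* An honest report at $w^*+su$, divided by $\mu r$, is a random multiple of a random support vector of $\nu$. As $N\to\infty$ and $s\to r$, this pair converges in law to the independent pair $(\rho_1,g)$. The multiplier is exactly zero with probability $1/2$ throughout.

The function $\Phi$ is bounded on bounded sets, and it is continuous or semialgebraic. Here we use that infima preserve semialgebraicity. Semialgebraic functions are continuous outside a null set [5]. Hence, for fixed $G$ and a fixed set of zero multipliers, $\Phi(\rho G)$ is almost everywhere continuous in the remaining multipliers. The expected value of $\Phi$ on the normalized reports therefore converges to $\mathbb E\,\Phi(\rho G)<0$.

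Let the faulty workers send $\mu r$ times a near-minimizer in the definition of $\Phi$. Put $x_t=R-\langle u,w^t\rangle$ and $U_t=\langle u,F(g^t_1,\dots,g^t_n)\rangle$. For suitable $N$, $s_0\in(0,R]$ and $A<\infty$, we obtain

$$\mathbb E(U_t\mid\text{past})<0\quad\text{and}\quad|U_t|\le A\qquad\text{whenever }x_t\le s_0 .$$

*The trap.* By (3), $x_{t+1}$ is the projection of $x_t+\eta_tU_t$ onto $[0,2R]$. So $\mathbb E(x_{t+1}^2\mid\text{past})\le x_t^2+A^2\eta_t^2$ while $x_t\le s_0$. Stopping when $x_t$ first exceeds $s_0$ gives

$$\mathsf{Prob}\big(x_t>s_0\text{ for some }t\ \big|\ x_0=\dots=x_T=0\big)\le\frac{A^2}{s_0^2}\sum_{t\ge T}\eta_t^2 .$$

The conditioning event has positive probability, because $U_t<0$ has positive probability when $x_t=0$. Also, $x_t\le s_0$ implies $\|w^t-w^*\|\ge R$. Taking $T$ large shows that the trapping probability is positive. Taking $T=0$ shows that it tends to $1$ as $\sum\eta_t^2\to0$. ∎

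An arbitrary filter may be almost zero on typical inputs. We therefore measure all gains and losses against the largest influence that faulty workers can have on it. With $v$ uniform on the unit sphere, define

$$\psi(G)=-\mathbb E_v\,\phi(v,G),\qquad \Psi=\sup_\nu\ \mathbb E_{G\sim\nu^h}\,\psi(G),$$

where $\nu$ ranges over the finitely supported distributions on $\mathbb B$.

The map $u\mapsto-\phi(u,G)-\phi(-u,G)$ is a seminorm whose mean on the sphere is $2\psi(G)$. At a unit vector it is at most the sum of its values on any orthonormal basis. Averaging over bases gives

$$0\le-\phi(u,G)-\phi(-u,G)\le2d\,\psi(G)\qquad(\|u\|=1). \tag{6}$$

**Lemma 2.** $0<\Psi<\infty$.

*Proof.* Finiteness follows from the boundedness of $F$. Suppose $\Psi=0$. Taking $\nu$ uniform on the entries of $G$ shows that $\psi(G)=0$ for every $G$. So for all $G$ and $\sigma$, and almost all $(O,\rho)$, the map $Z\mapsto F_{\sigma,O}(\rho G,Z)$ is constant on $\mathbb B^f$.

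Integrate over $G\in\mathbb B^h$. It follows that, for almost every $x\in\mathbb B^n$, changing any one entry within $\mathbb B$ leaves $F(x)$ unchanged. For independent uniform $x,x'\in\mathbb B^n$, replacing one entry at a time then gives $F(x)=F(x')$ almost surely. Thus $F$ is almost everywhere constant on $\mathbb B^n$. By homogeneity it is zero almost everywhere, contrary to Definition 1. ∎

Fix a finitely supported $\nu_0$ on $\mathbb B$ with $\mathbb E_{\nu_0^h}\psi\ge\Psi/2$. Define the *background vectors* $y_1,\dots,y_n$ by drawing $n$ independent samples from $\nu_0$ and applying one common Haar-distributed matrix $O_0$ to all of them. Their joint law is orthogonally invariant.

**Lemma 3.** *For every unit vector $u$, every $0<\alpha\le1$, and all $x_1,\dots,x_K\in\mathbb B$ with $K\le n$,*

$$\mathbb E\,\phi\big(u,(\alpha y_1,\dots,\alpha y_h)\big)\le-\alpha\Psi/2, \tag{7}$$

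$$\mathbb E\,\big\langle u,\bar F(x_1,\dots,x_K,\alpha y_{K+1},\dots,\alpha y_n)\big\rangle\le4d\,e^K\,\Psi. \tag{8}$$

*Proof.* Inequality (7) follows from (4) and the identity $\mathbb E_{O_0}\phi(u,O_0G)=-\psi(G)$.

For (8), let $J=\min\{K,h\}$ and $G^j=(x_1,\dots,x_j,\alpha y_{j+1},\dots,\alpha y_h)$ for $0\le j\le J$. By (4) and (6), the inner product in (8) is at most

$$-\phi(-u,G^J)\le\phi(u,G^J)+2d\,\psi(G^J).$$

By (5) and (6), $\phi(u,G^j)\le\phi(u,G^{j-1})+2d\,\psi(G^{j-1})$. Since $\mathbb E\,\phi(u,G^0)\le0$, the left side of (8) is at most $2d\sum_{j=0}^J\mathbb E\,\psi(G^j)$.

Fix $O_0$ and consider the mixture that gives weight $1/h$ to each of $x_1,\dots,x_j$ and weight $1-j/h$ to $\alpha O_0\nu_0$. In $h$ draws, each of its first $j$ components is used exactly once with probability

$$\frac{h!}{h^h}\cdot\frac{(h-j)^{h-j}}{(h-j)!}=\prod_{k=h-j}^{h-1}\Big(\frac k{k+1}\Big)^k\ge e^{-j}.$$

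On that event the sample has the law of $G^j$, up to order. As $\psi\ge0$, we get $\mathbb E\,\psi(G^j)\le e^j\Psi$. Summing over $j$ proves (8). ∎

### 3.3 Proof of Theorem 2

Put $u=1$, $p=128/\kappa$, $a=2000n/(\kappa f)\le1/5$ and $\varepsilon=16a^{f+1}\le1$. Let $\nu$ give weight $p$ to the point $1$ and weight $1-p$ to $\varepsilon O_0\nu_0$, where $O_0$ is now a random sign. Conditions 1 and 2 of Lemma 1 hold.

Condition on the number $K$ of honest samples drawn from the first component, and let $y$ denote the other samples.

- If $K=0$, then $\mathbb E\,\phi\le-\varepsilon\Psi/2$ by (7).
- If $1\le K\le f$, apply (5) to $(1,\dots,1,y)$ and $(-1,\dots,-1,y)$. By invariance of $\phi$,
$$\phi\big(1,(1,\dots,1,y)\big)+\phi\big(1,(1,\dots,1,-y)\big)\le0 .$$
Since $y$ and $-y$ have the same law, $\mathbb E\,\phi\le0$.
- If $K>f$, then $\mathbb E\,\phi\le4e^K\Psi$ by (4) and (8).

For $K>f$ we have $\binom hK\big(\frac{ep}{1-p}\big)^K\le(2e^2pn/f)^K\le a^K$. Therefore

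$$\mathbb E\,\phi\le(1-p)^h\,\Psi\Big(-\frac\varepsilon2+4\sum_{K>f}a^K\Big)\le(1-p)^h\,\Psi\,(-8+5)\,a^{f+1}<0 .$$

So condition 3 holds for one value of $O_0$, and Lemma 1 gives the theorem. ∎

### 3.4 Proof of Theorem 3

In Section 3.3, the small gain (7) had to offset every event with more than $f$ informative reports. We now cancel all but an exponentially small part of these events exactly.

The data contain clusters of gradients at geometrically decreasing scales. The function $\bar F$ cannot distinguish a pattern of reports from a rotated copy at a smaller scale. A faulty worker exploits this by imitating an honest report and then rotating it, without changing its inner products with the other cluster reports.

**Step 1: The distributions.** Set

$$D=\lfloor d/3\rfloor-1,\qquad\varepsilon=e^{-d/50},\qquad\theta=e^{-9f}.$$

Then $D\ge800f$ and $D/16\ge d/50$. Choose orthonormal vectors $z$ and $v_{j,\pm}$ for $0\le j\le D$, together with a $D$-dimensional subspace orthogonal to them. Let $\zeta$ be uniform on the cube $\{\pm D^{-1/2}\}^D$ in that subspace. Define

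$$u=\tfrac12(v_{0,+}-v_{0,-})+\tfrac12\sum_{j=1}^D\theta^j(v_{j,+}+v_{j,-})+\gamma z,$$

where $\gamma\ge1/2$ is chosen so that $\|u\|=1$.

Given a *depth* $L\in\{0,\dots,D\}$, a *label* is either $*$ or a pair $(j,\pm)$ with *level* $j\le L$. Each label has a weight $\pi$ and generates a random vector.

- Label $*$ has weight $1$ and generates a sample from $\varepsilon\theta^LO_0\nu_0$.
- Label $(j,\pm)$ has weight $q_jf/n$ and generates $\theta^j(v_{j,\pm}+\zeta)/4$.

Here

$$q_0=e^{-55},\quad\omega_0=0,\qquad\text{and}\qquad q_j=\exp(-2^{1-j}),\quad\omega_j=2^{-j}\quad(j\ge1).$$

The numbers $\omega_j$ will govern the attack. Note that

$$q_1/q_0=e^{54},\qquad q_{j+1}/q_j=e^{\omega_j}\quad(j\ge1). \tag{9}$$

Let $\nu_{L,O_0}$ be the distribution that picks a label other than $(0,-)$ with probability proportional to its weight, and then generates a vector. A level-$j$ vector $g$ from this distribution satisfies $\|g\|^2=\langle u,g\rangle=\theta^{2j}/8$. The label $(0,+)$ has probability at least $e^{-55}/(n/f+d)\ge128/\kappa$. So conditions 1 and 2 of Lemma 1 hold, and $\kappa\ge256d$. It remains to verify condition 3 for some $(L,O_0)$.

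**Step 2: Averaging over depths and attacks.** A *configuration* consists of a depth $L$, labels $\ell_1,\dots,\ell_n$ of which at most $f-1$ equal $(0,-)$, and an index $b\in I=\{i:\ell_i\ne*\}$. Write $K=|I|$, and let $j_i$ be the level of $\ell_i$. Give the configuration the weight

$$M=e^{-41fL}\,\omega_{j_b}\prod_{i=1}^n\pi(\ell_i).$$

Configurations of depth $0$ have weight zero. Let $\zeta_1,\dots,\zeta_n$ be independent copies of $\zeta$. For $i\in I$, put $a_i=v_{\ell_i}+\zeta_i$ and $x_i=\theta^{j_i}a_i/4$. For $i\notin I$, put $x_i=\varepsilon\theta^Ly_i$.

Choose $\mathcal B$ uniformly among the $f$-element sets that contain $b$ and all indices labeled $(0,-)$. Define

$$\Sigma=\sum_{\text{configurations}}M\ \mathbb E\,\phi\big(u,(x_i)_{i\notin\mathcal B}\big).$$

Fix $L$, $\mathcal B$, $b$ and the labels in $\mathcal B$. The weight of the remaining labels is then proportional to $\prod_{i\notin\mathcal B}\pi(\ell_i)\mathbf 1\{\ell_i\ne(0,-)\}$. So, given also $O_0$, the vectors outside $\mathcal B$ are independent samples from $\nu_{L,O_0}$. It therefore suffices to prove $\Sigma<0$.

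If $K=1$, all vectors outside $\mathcal B$ are background vectors, and (7) shows that the contribution is nonpositive. The configurations with $K=L=1$ have total weight $e^{-41f}f/e$. Hence

$$\text{the configurations with }K=1\text{ contribute at most }-e^{-50f}\varepsilon\Psi/6. \tag{10}$$

We will also use a moment bound. For each $L\ge1$,

$$\sum_{\text{depth }L}M\,9^K\le e^{-41fL}\cdot18f\cdot\Big(1+\frac{18(L+1)f}n\Big)^{n-1}\le e^{-fL}. \tag{11}$$

**Step 3: The rotation attack.** From now on $K\ge2$. Call $(\zeta_i)_{i\in I}$ *good* if each of these vectors is at distance at least $1/2$ from the span of the others.

Let $P$ be an orthogonal projection of rank at most $K$ in the cube's subspace, and let $g$ be a standard Gaussian vector there. Using $\cosh s\le e^{s^2/2}$,

$$\mathbb E\,e^{D\|P\zeta\|^2/4}=\mathbb E\,e^{\sqrt{D/2}\,\langle Pg,\zeta\rangle}\le\mathbb E\,e^{\|Pg\|^2/4}\le2^{K/2}.$$

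Markov's inequality and a union bound give

$$\mathsf{Prob}(\text{not good})\le K2^{K/2}e^{-3D/16}\le3^Ke^{-3D/16}. \tag{12}$$

Suppose the tuple is good. Let $a^\perp$ be the component of $a_b$ orthogonal to the other $a_i$, so that $\|a^\perp\|\ge1/2$. The vector $z$ is orthogonal to every $a_i$. Hence rotating $a^\perp$ in the plane spanned by $a^\perp$ and $z$ preserves the Gram matrix of $(a_i)_{i\in I}$.

Under this rotation, $\langle u,a^\perp\rangle$ ranges over $[-A,A]$, where

$$A^2=\langle u,a^\perp\rangle^2+\gamma^2\|a^\perp\|^2\le\|a^\perp\|^2 .$$

Consequently $A-|\langle u,a^\perp\rangle|\ge\gamma^2\|a^\perp\|/2\ge1/16$. Worker $b$ can thus change $\langle u,a_b\rangle$ by any amount in $[-1/16,1/16]$ while preserving the Gram matrix.

**Step 4: Grouping configurations by shape.** Let $k=\min_{i\in I}j_i$. The *shape* of a configuration consists of:

- the set $I$;
- the relative levels $t_i=j_i-k$ and the relative depth $L_0=L-k$;
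- the signs of the labels, up to reversing all signs on $\{i:t_i=0\}$.

A configuration of a given shape is determined by $k\in\{0,\dots,D-L_0\}$, one of the two sign assignments, and $b$. Let $N_k$ be the number of permitted sign assignments. Then $N_k=2$ for $k\ge1$, and $N_0\le2$.

Fix a shape and a good tuple $(\zeta_i)_{i\in I}$. All configurations of this shape have the same nonsingular Gram matrix

$$\langle a_i,a_l\rangle=\mathbf 1\{\ell_i=\ell_l\}+\langle\zeta_i,\zeta_l\rangle .$$

By homogeneity, $\theta^{-k}\,\mathbb E_y\bar F(x)$ is a function of $(a_i)_{i\in I}$ that depends only on the shape. This function commutes with orthogonal maps, because the background law is invariant. Its value is therefore fixed by reflection in the span of the $a_i$, and so lies in that span. Tuples with the same Gram matrix differ by an orthogonal map. It follows that

$$\mathbb E_y\,\bar F(x)=\theta^k\sum_{i\in I}c_i\,a_i, \tag{13}$$

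with the same coefficients $c_i$ for all configurations of the shape, both before and after the rotation of Step 3.

**Claim.** *For each $i\in I$ there is a number $\tau_i\in[-1/16,1/16]$, depending only on the shape, such that*

$$\sum_{L<D}M\theta^k\langle u,a_i\rangle=\tau_i\sum_{b=i}M\theta^k. \tag{14}$$

*Each sum runs over the configurations of the shape that satisfy the indicated condition, and $a_i$ is unrotated.*

*Proof.* Put $\bar k=D-L_0$ and

$$P_k=N_k\,e^{-50fk}\prod_{l\in I}q_{k+t_l},\qquad\Omega_k=\sum_{l\in I}\omega_{k+t_l},\qquad S_i=\sum_{k=0}^{\bar k}P_k\,\omega_{k+t_i}.$$

Divide (14) by the common factor $e^{-41fL_0}(f/n)^K$. The sum on the right becomes $S_i$. We must show that the left side has magnitude at most $S_i/16$.

For $k<\bar k$, (9) gives $P_{k+1}\ge e^{\Omega_k-50f}P_k$. Since $\Omega\le50f+e^{\Omega-50f}$ for every real $\Omega$,

$$P_k\Omega_k\le50f\,P_k+P_{k+1}. \tag{15}$$

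First consider the terms with $j=k+t_i\ge1$. In these terms $\langle u,a_i\rangle=\theta^j/2\le\theta\omega_j=2\theta\omega_{j+1}$. They are nonnegative, and by (15) their sum is at most

$$\theta\sum_{k<\bar k}\big(50f\,P_k\,\omega_{k+t_i}+2P_{k+1}\,\omega_{k+1+t_i}\big)\le(50f+2)e^{-9f}S_i .$$

The only other term has $k=t_i=0$. It occurs only if $\bar k\ge1$, and in it $\langle u,a_i\rangle=\pm1/2$. Let $K_0=|\{l:t_l=0\}|$. If $K_0\le f-1$, both sign assignments are permitted, and their contributions cancel. If $K_0\ge f$, then (9) gives $P_1\ge e^{4f+\Omega_0}P_0$. The term then has magnitude at most

$$P_0\Omega_0/2\le e^{-4f}P_1\omega_1\le e^{-4f}S_i .$$

Finally, $(50f+2)e^{-9f}+e^{-4f}<1/16$ for all $f\ge1$. This proves the claim. ∎

**Step 5: Summing up.** When the tuple is good, let worker $b$ rotate $a_b$ so that $\langle u,a_b\rangle$ decreases by $\tau_b$. Otherwise leave $a_b$ unchanged. Since $b\in\mathcal B$, (4) bounds $\phi$ by the value of $\langle u,\bar F\rangle$ on the resulting reports.

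For a good tuple, (13) shows that a configuration contributes at most

$$M\theta^k\sum_{i\in I}c_i\langle u,a_i\rangle-M\theta^kc_b\tau_b .$$

Sum over the configurations of one shape. By (14), the second terms together cancel exactly the first terms of all configurations with $L<D$, whatever the coefficients $c_i$ are.

What remains are unrotated terms $M\langle u,\mathbb E_y\bar F(x)\rangle$ in which $L=D$ or the tuple is not good. By (8), each is at most $4de^K\Psi M$. By (11) and (12), their expected total is at most

$$4d\,\Psi\Big(e^{-fD}+e^{-3D/16}\sum_{L\ge1}e^{-fL}\Big)\le8d\,\Psi\,e^{-3D/16}.$$

Both $e^{-50f}$ and $\varepsilon$ are at least $e^{-D/16}$. Together with (10), this gives

$$\Sigma\le\Psi\,e^{-3D/16}\big(8d-e^{D/16}/6\big)<0,$$

because $e^{D/16}\ge e^{d/50}>48d$ for $d\ge2500$. Lemma 1 now applies with $\varepsilon=e^{-d/50}$. ∎

### 3.5 Proof of Theorem 4

Write $\delta=w^t-w^*$, and fix a set $\mathcal H$ of $h$ honest workers. We use a confinement criterion in the style of Bottou [6].

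**Lemma 4.** *Suppose that the filter's output is bounded along the execution by a constant $A$. Suppose also that, for some $R,\gamma>0$, we have $\mathbb E(\langle\delta,F\rangle\mid\text{past})\ge\gamma$ whenever $\|\delta\|\ge R$. Then $\limsup_t\|w^t-w^*\|\le R$ almost surely.*

*Proof.* Let $V_t=(\|\delta\|-R)_+^2$. As a function of $\delta$, it has a $2$-Lipschitz gradient. Projection onto $\mathcal W$ does not increase it. Hence

$$\mathbb E(V_{t+1}\mid\text{past})\le V_t-2\gamma\eta_t(1-R/\|\delta\|)_+ +A^2\eta_t^2 .$$

The last term is summable. By the Robbins–Siegmund theorem [13], almost surely $V_t$ converges and the subtracted terms are summable. Since $\sum\eta_t=\infty$, the limit is zero. ∎

Each filter below has output bounded in terms of the honest reports, which are bounded on $\mathcal W$. It thus suffices to check the drift condition at every radius above the claimed accuracy.

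**Part (a).** Let $T$ be the clipping level and $T'=\max_{j\in\mathcal H}\|g_j\|$. Then $T\le T'\le\mu\|\delta\|+\sqrt\mu\,\xi$. Clipping changes at most $f$ reports from $\mathcal H$, each by at most $T'-T$. The $f$ reports outside $\mathcal H$ have norm at most $T$ after clipping. So the sum $nF$ of the clipped reports satisfies

$$\Big\|nF-\sum_{j\in\mathcal H}g_j\Big\|\le fT'.$$

Let $s^2=\frac1m\sum_i(X_i\delta)^2$, so that $s\ge\sqrt\lambda\|\delta\|$. For $j\in\mathcal H$, Cauchy–Schwarz gives $\mathbb E\langle\delta,g_j\rangle\ge s^2-\xi s$, which increases in $s$ for $s\ge\xi$. Thus, for $\|\delta\|\ge\xi/\sqrt\lambda$,

$$n\,\mathbb E\langle\delta,F\rangle\ge\|\delta\|\Big((h\lambda-f\mu)\|\delta\|-(h\sqrt\lambda+f\sqrt\mu)\,\xi\Big).$$

This gives the stated accuracy. If $\kappa\le n/(4f)$, then $f/h\le1/(2\kappa)$, and the accuracy is at most $(2+\kappa^{-1/2})\xi/\sqrt\lambda\le3\xi/\sqrt\lambda$.

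**Part (b).** Let $F$ be the sum of the $(f+1)$-th smallest and the $(f+1)$-th largest report. An honest report satisfies $\delta g\ge(X_i^2\delta^2-\xi^2)/2$. Therefore

$$\delta F\ge\mu\delta^2S/2-\xi^2,$$

where $S$ is the $(f+1)$-th largest value of $X_i^2/\mu$ sampled by $\mathcal H$.

Let $B(p)=\mathsf{Prob}(\mathrm{Bin}(h,p)>f)$. If $hp\ge f+1$, then $B(p)\ge1/2$, because a binomial median is at least the floor of the mean. Otherwise, form $f+1$ disjoint groups of $\lfloor h/(f+1)\rfloor\ge n/(8f)$ trials. Each group contains a success with probability at least $pn/(16f)$. With $p_0=1/(2\kappa)$, both cases give

$$B(p)\ge p\,\min\Big\{\frac12,\ \frac1{p_0}\Big(\frac{p_0n}{16f}\Big)^{f+1}\Big\}\qquad(p\ge p_0).$$

Let $p(s)$ be the fraction of data points with $X_i^2/\mu>s$. Its integral over $[0,1]$ is at least $2p_0$, so its integral over $\{s:p(s)\ge p_0\}$ is at least $p_0$. Hence

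$$\mathbb E\,S=\int_0^1B(p(s))\,ds\ge\min\Big\{\frac1{4\kappa},\ \Big(\frac n{32\kappa f}\Big)^{f+1}\Big\}.$$

The drift condition holds at every radius above $\xi\sqrt{2/(\mu\,\mathbb E S)}$, which proves (b).

**Part (c).** Put $\tau=\sqrt\mu\,\xi$ and $\Delta=\min\{\tau,\xi^2/\Gamma\}$. Let $r_j$ be the distance from $g_j$ to the $f$-th nearest of the other reports. Define the continuous filter

$$F=\sum_{j=1}^n(\|g_j\|-3\tau)_+\,(\Delta-r_j)_+\,g_j .$$

If $g_j$ has a positive coefficient, then $f+1$ reports lie within $\Delta$ of it. One of them is an honest report $g$, and $\|g\|>2\tau$. The residual $s=X_i\delta-\xi_i$ of that report satisfies $|s|>2\xi$. Hence $\langle\delta,g\rangle=s(s+\xi_i)\ge2\xi^2$, and

$$\langle\delta,g_j\rangle\ge2\xi^2-\Gamma\Delta\ge\xi^2 .$$

So every term of $\langle\delta,F\rangle$ is nonnegative.

If $\|\delta\|\ge5\tau/\lambda$, the average gradient has norm at least $\lambda\|\delta\|-\tau\ge4\tau$, and so does the gradient of some data point. With probability at least $m^{-(f+1)}$, some $f+1$ honest workers pick that point. Therefore $\mathbb E\langle\delta,F\rangle\ge m^{-(f+1)}\tau\Delta\xi^2$, and Lemma 4 applies. ∎

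## 4 Summary

CGC is within a constant factor of the fault-free accuracy when $\kappa\le n/(4f)$. When $\kappa$ exceeds a larger constant multiple of $n/f$, every scale-free filter in a suitable dimension has a worst-case limiting error exponential in $\kappa+f$. A memoryless filter with tuned thresholds avoids this loss.

Two questions remain open. We do not know whether the worst-case error of every scale-free filter becomes infinite at some finite $\kappa$. We also do not know whether Theorem 3 remains true when $\mathcal W$ is required to be a ball.
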